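# Penalized Empirical Likelihood with Nearly as Many Estimating Equations as Observations

Claude

*Autonomous unpublished manuscript*

## Summary

Leng & Tang (2012) proved the oracle property and Wilks' theorem for penalized empirical likelihood when the numbers $p$ of parameters and $r$ of estimating equations are $o(n^{1/5})$. We find the largest order of $r$ at which these conclusions can be reached under directional smoothness and moment conditions. Suppose that the estimating function is well conditioned and analytic near the truth, that its directional moment norms of order $k$ grow at most like $k^\gamma$, and that the nonzero parameters are not too small. For $p\le r\le cn/(\log n)^{2\gamma}$, a local minimizer selects the true model, however many parameters are nonzero. A correction based on complex random weights makes it asymptotically normal with the oracle variance and restores the chi-squared limit. If the small constant $c$ is replaced by a large one, no estimator has the oracle property throughout this class. With $s$ derivatives and $4s$ moments, the sharp condition is $r=o(n^{1-1/s})$. For the uncorrected estimator it is $r=o(n^{1/2})$.

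*Some key words*: Bias correction; Complex weights; Empirical likelihood; General estimating equations; Oracle property; Wilks' theorem.

## 1. Introduction

Empirical likelihood supplies likelihood-type inference for models specified only through moments (Owen, 2001). Let $Z_1,\ldots,Z_n$ be independent copies of $Z$. Suppose that $E\{g(Z;\theta_0)\}=0$, where $\theta_0\in\mathbb R^p$ and $g$ has $r\ge p$ components. For fixed dimensions, Qin & Lawless (1994) showed that the empirical likelihood estimator is efficient and that the likelihood ratio has a chi-squared limit.

Leng & Tang (2012) added a penalty and let the dimensions grow. Their main theorem says that the zero components of $\theta_0$ are estimated as zero, and that the $d$ other components are estimated as efficiently as if the true model were known. They also proved Wilks' theorem. Both results require $r\asymp p=o(n^{1/5})$, far below the order $n$ at which empirical likelihood ceases to be defined.

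Later work has left much of this gap open. Chang et al. (2015) proved asymptotic normality under conditions including $r^3p^2=o(n)$, which gives the same exponent when $p\asymp r$. Ando & Sueishi (2019) sharpened the rate of convergence. Chang et al. (2018) obtained selection consistency with very large $p$ and $r=o(n^{1/2})$. They and Chang et al. (2021) also allow exponentially many equations, but use a small selection or projection of them, require a sparse parameter, and do not aim at the efficiency of the full system. Shen & Xu (2026) reach dimension $o\{(n/\log n)^{2/3}\}$ for the likelihood ratio at a fully specified parameter.

Outside empirical likelihood, Lin et al. (2024) show that jackknifed Z-estimators are asymptotically normal up to dimension about $n^{2/3}$. Higher-order corrections for smooth functionals go further (Koltchinskii & Zhilova, 2021; Koltchinskii & Li, 2023; Chang & Kuchibhotla, 2026). The exponent $1-1/s$ is familiar from that literature and from Nemirovski (2000).

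Our contributions are as follows.

1. For the uncorrected estimator, the oracle property and Wilks' theorem hold when $r=o(n^{1/2})$, given two derivatives and more than four directional moments. This rate is sharp. The required signal strength falls from order $(p/n)^{1/2}$ to order $r/n+\{\log(2p)/n\}^{1/2}$.
2. After a correction, both conclusions hold for all $d\le p\le r\le cn/(\log n)^{2\gamma}$ when $g$ is analytic with tail exponent $\gamma$. This is $cn/\log n$ for sub-Gaussian tails. With $s$ derivatives and $4s$ moments, they hold for $r=o(n^{1-1/s})$.
3. In the worst case over these classes, no estimator improves either rate. In particular, the power of the logarithm is exact.

Two differences from Leng & Tang (2012) should be kept in mind. We bound $g$ and its derivatives in every direction, which does not follow from their coordinatewise conditions. Also, our conditions are local, so our results concern a local minimizer, as in Fan & Peng (2004) and Chang et al. (2018).

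The correction uses bounded complex weights with mean one and vanishing higher moments. Ortega-Cerdà et al. (2009) used such variables to extract the multilinear part of a polynomial, and Stefanski (1989) used imaginary Gaussian noise to remove bias. Our use of them rests on the observation that they cross-fit an estimating equation exactly.

## 2. Empirical likelihood for many estimating equations

The distribution of $Z$, the function $g$ and all dimensions may depend on $n$. Write $g_i(\theta)=g(Z_i;\theta)$, $\bar g=n^{-1}\sum_i g_i(\theta_0)$ and $\dot g=\partial g/\partial\theta^{\mathrm T}$. The empirical log-likelihood ratio is
$$\ell(\theta)=\inf\Big\{-\sum_i\log(nu_i):u_i>0,\ \sum_iu_i=1,\ \sum_iu_ig_i(\theta)=0\Big\}.$$
Call $\lambda\in\mathbb R^r$ a multiplier at $\theta$ if every $1+\lambda^{\mathrm T}g_i(\theta)$ is positive and $\sum_i g_i(\theta)/\{1+\lambda^{\mathrm T}g_i(\theta)\}=0$. In that case $\ell(\theta)=\sum_i\log\{1+\lambda^{\mathrm T}g_i(\theta)\}$. Put
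$$G=E\{\dot g(Z;\theta_0)\},\qquad \Sigma=\operatorname{var}\{g(Z;\theta_0)\},\qquad V=(G^{\mathrm T}\Sigma^{-1}G)^{-1}.$$

Let $\|\cdot\|$ be the Euclidean or spectral norm. We measure the sensitivity of one observation by a second norm. Let $Q_1(z)\succeq I_p$ and $Q_2(z)\succeq I_r$ be real symmetric matrices, and let $Q=\operatorname{diag}(Q_1,Q_2)$. For a complex vector $v$, put $|v|_z=\|Q(z)^{1/2}v\|$, using the appropriate block for a parameter or multiplier vector. Write $|v|_i$ for $|v|_{Z_i}$, and define
$$m_k=\sup_{\|v\|=1}(E|v|_Z^k)^{1/k}.$$
The constant $C_0\ge1$ below does not depend on $n$.

**B.1.** $E\{g(Z;\theta_0)\}=0$, and the eigenvalues of $\Sigma$ and $G^{\mathrm T}G$ are at least $1/C_0$.

**B.2($s$).** For an integer $s\ge2$, the function $g(z;\cdot)$ is $s$ times continuously differentiable on $\{|\theta-\theta_0|_z<1\}$, and there
$$|\lambda^{\mathrm T}D^kg(z;\theta)[v_1,\ldots,v_k]|\le|\lambda|_z|v_1|_z\cdots|v_k|_z\qquad(k=0,\ldots,s)$$
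for all real $\lambda,v_1,\ldots,v_k$. For $s=\infty$, it extends holomorphically to the complex set $\{|\theta-\theta_0|_z<1\}$, and there $|\lambda^{\mathrm T}g(z;\theta)|\le|\lambda|_z$.

**B.3.** One of the following holds:

- (a) B.2($\infty$); $m_k\le C_0k^\gamma$ for all $k\ge2$, with fixed $\gamma\ge1/2$; and $r\le c_*n/(\log n)^{2\gamma}$.
- (b) B.2($s$) for a fixed finite $s$; $m_{4s}\le C_0$; and $r=o(n^{1-1/s})$.
- (c) B.2(2); $m_\alpha\le C_0$ for a fixed $\alpha>4$; and $r=o(n^{1-2/\alpha})$.

We work on the set
$$\mathcal N=\{\theta:\ \theta\text{ has a multiplier }\lambda\text{ with }\max_i|(\theta-\theta_0,\lambda)|_i\le\epsilon\}.$$
The small positive constants $c_*$ and $\epsilon$ are fixed in the Appendix. They depend only on $C_0$ and on $\gamma$, $s$ or $\alpha$. Section 4 gives the norms for common models.

## 3. Penalized empirical likelihood

The criterion is that of Leng & Tang (2012),
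$$\ell_p(\theta)=\ell(\theta)+n\sum_{j=1}^p p_\tau(|\theta_j|).$$
Let $\mathcal A=\{j:\theta_{0j}\ne0\}$ have size $d\ge1$. Partition $\theta=(\theta_1,\theta_2)$ and $G=(G_1,G_2)$ so that $\theta_0=(\theta_{10},0)$. Define
$$V_1=(G_1^{\mathrm T}\Sigma^{-1}G_1)^{-1}=V_{11}-V_{12}V_{22}^{-1}V_{21},\qquad H=V_1G_1^{\mathrm T}\Sigma^{-1}.$$
Thus $V_1$ is the oracle variance based on all $r$ equations.

**B.4.** $p_\tau(t)=\tau^2\varrho(t/\tau)$, where $\varrho$ is a fixed nondecreasing function, $\varrho(0)=0$, $\inf_{0<t\le1}\varrho(t)/t>0$, and $\varrho$ is constant on some interval $[a_0,\infty)$.

**B.5.** $r/n+\{\log(2p)/n\}^{1/2}=o(\tau)$ and $\min_{j\in\mathcal A}|\theta_{0j}|/\tau\to\infty$.

The penalties of Fan & Li (2001) and Zhang (2010) satisfy B.4. Below, $B_n$ is a nonrandom $q\times d$ matrix with $q$ fixed and $B_nB_n^{\mathrm T}\to\Gamma$.

**Theorem 1.** *Assume B.1, any case of B.3, B.4 and B.5.*

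1. *With probability tending to one, $\ell_p$ has a unique minimizer $\hat\theta$ over $\mathcal N$. It is an interior point of $\mathcal N$, and its support is $\mathcal A$.*
2. *$\|\hat\theta_1-\theta_{10}+H\bar g\|=O_p(r/n)$. If $r=o(n^{1/2})$, then $n^{1/2}B_nV_1^{-1/2}(\hat\theta_1-\theta_{10})\to N(0,\Gamma)$ in distribution.*
3. *If $r=O(n^{1/4})$, then for each fixed $C$ the set $\mathcal N$ contains $\{\|\theta-\theta_0\|\le C(r/n)^{1/2}\}$ with probability tending to one.*

By part 3, in the range of Leng & Tang (2012), a global minimizer with their convergence rate equals $\hat\theta$ with probability tending to one. The set $\mathcal N$ can be replaced by an observable one if the norms are known and a pilot estimate satisfies $\max_i|\tilde\theta-\theta_0|_i=o_p(1)$. By Lemma 3, it suffices to substitute $\tilde\theta$ for $\theta_0$ and $\epsilon/2$ for $\epsilon$.

The remainder in part 2 can be a bias of exact order $r/n$; see Example 3. To remove it, let $\omega_1,\ldots,\omega_n$ be independent of the data and of each other, each distributed as $2e^{\mathrm i\phi}$, where $\phi$ has density $(1+\cos\phi)/(2\pi)$ on $[-\pi,\pi]$. Then $E\omega_i=1$ and $E\omega_i^k=0$ for $k\ge2$. Hence
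$$E\{\omega_ih(\omega_i)\}=h(0)\tag{1}$$
whenever $h$ is continuous on $\{|u|\le2\}$ and holomorphic inside. On average, multiplication by $\omega_i$ deletes observation $i$ from any holomorphic function of the weighted sample.

We need to evaluate $g$ at complex $\theta$. For $s=\infty$, use its holomorphic extension. For finite $s$, use the standard almost analytic extension
$$g(z;x+\mathrm iy)=\sum_{k=0}^{s-1}\frac{D^kg(z;x)[(\mathrm iy)^k]}{k!},\qquad
\dot g(z;x+\mathrm iy)v=\sum_{k=0}^{s-2}\frac{D^{k+1}g(z;x)[v,(\mathrm iy)^k]}{k!}.\tag{2}$$
Transposition never includes conjugation.

Let $\hat{\mathcal A}$ be the support of $\hat\theta$, and $\hat\lambda$ its multiplier. For $w\in\mathbb C^n$, and $\theta$ supported on $\hat{\mathcal A}$, consider
$$\sum_i\frac{w_ig_i(\theta)}{1+\lambda^{\mathrm T}g_i(\theta)}=0,\qquad
\sum_i\frac{w_i\{\dot g_i(\theta)^{\mathrm T}\lambda\}_j}{1+\lambda^{\mathrm T}g_i(\theta)}=0\quad(j\in\hat{\mathcal A}).\tag{3}$$
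Starting from $(\hat\theta,\hat\lambda)$, follow the solution along $w(t)=(1-t)\mathbf 1+t\omega$ for $0\le t\le1$. If there is exactly one such continuous path, and its final $\theta$ is within distance one of $\hat\theta$, call that value $\hat\theta(\omega)$. Otherwise put $\hat\theta(\omega)=\hat\theta$. As usual, we take these maps to be measurable. With $N\ge n$ independent weight vectors, define
$$\check\theta=N^{-1}\sum_{b=1}^N\operatorname{Re}\hat\theta(\omega^{(b)}).$$

**Theorem 2.** *Assume B.1, case (a) or (b) of B.3, B.4 and B.5.*

1. *With probability tending to one, $\check\theta_2=0$.*
2. *For any nonrandom unit vectors $a_n\in\mathbb R^d$, $a_n^{\mathrm T}(\check\theta_1-\theta_{10}+H\bar g)=o_p(n^{-1/2})$. Consequently*
$$n^{1/2}B_nV_1^{-1/2}(\check\theta_1-\theta_{10})\to N(0,\Gamma)\quad\text{in distribution.}$$

For tests and confidence regions, take $B_nB_n^{\mathrm T}=I_q$ and shift the constraint by the estimated bias:
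$$T_n(v)=2\Big[\inf\{\ell_p(\theta):\theta\in\mathcal N,\ B_n\theta_1=v+B_n(\hat\theta_1-\check\theta_1)\}-\ell_p(\hat\theta)\Big].$$

**Theorem 3.** *Under the conditions of Theorem 2, $T_n(B_n\theta_{10})\to\chi^2_q$ in distribution. Under the conditions of Theorem 1 with $r=o(n^{1/2})$, the same limit holds with the shift omitted.*

Thus $\{v:T_n(v)\le\chi^2_{q,0.95}\}$ has limiting coverage $0.95$, and no variance has to be estimated. The growth rates in Theorem 2 cannot be improved.

**Theorem 4.** *Let $r=o(n)$, and suppose that either*

- *(a) $\gamma\ge1/2$ and $r\ge4^{1+\gamma}n/(\log n)^{2\gamma}$; or*
- *(b) $s\ge2$ is an integer and $\liminf r/n^{1-1/s}>0$.*

*There are estimating functions with $d=p=r$ and finite families $\mathcal P_n$ of distributions with the following properties. Every member has $\min_j|\theta_{0j}|\ge1$. It satisfies B.1 and the corresponding case of B.3, apart from the bound on $r$, with $C_0$ depending only on $\gamma$ or $s$. No estimator $\tilde\vartheta$ of the last coordinate, randomized or not, satisfies $(n/V_{pp})^{1/2}(\tilde\vartheta-\theta_{0p})\to N(0,1)$ along every sequence $P_n\in\mathcal P_n$.*

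This is a worst-case statement, and particular models may allow larger $r$.

## 4. Examples

The first two examples verify the smoothness and moment conditions. Condition B.1 is assumed separately. We report no simulations.

*Example 1.* Let $g(z;\theta)=U^{\mathrm T}f(z;X\theta)$, where the data matrices $U$ and $X$ have a fixed number of rows, each with uniformly sub-Gaussian projections. Suppose that $f(z;\cdot)$ is holomorphic, with norm at most $\Lambda(z)$, on the complex unit ball about $X\theta_0$. Take $Q_1=I+X^{\mathrm T}X$ and $Q_2=I+\Lambda^2U^{\mathrm T}U$. If $\Lambda$ is bounded, as for logistic residuals, then $\gamma=1/2$. If $\Lambda$ is sub-Gaussian, then $\gamma=1$. The latter case covers linear quadratic inference functions and instrumental variable equations with sub-Gaussian errors.

*Example 2.* Let $g(z;\theta)=f(z)-\mu(\theta)$, where $\mu$ is holomorphic and $\|\mu(\theta)-\mu(\theta_0)\|\le C$ on the complex unit ball about $\theta_0$. Take $Q_1=I$, and let $Q_2$ be a constant multiple of $I+g(z;\theta_0)g(z;\theta_0)^{\mathrm T}$. For Gaussian data with bounded covariance matrix and bounded coordinate means, the common mean model of Leng & Tang (2012) has $\gamma=1/2$. Their model linking means and variances has $\gamma=1$.

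*Example 3.* Let $X\sim N(\mu_*,I_{r-1})$ and $Y\sim N(3,1)$ be independent, with $\mu_*=(3,\ldots,3)$. For $\theta=(\mu,\vartheta)$, take $g=(X-\mu,\ Y+\|\mu-\mu_*\|^2-\vartheta)$. This is a case of Example 2, and with probability tending to one
$$\hat\vartheta-3=(\bar Y-3)+\|\bar X-\mu_*\|^2.$$
The last term is distributed as $\chi^2_{r-1}/n$, so the normal limit in Theorem 1 fails unless $r=o(n^{1/2})$. This is the quadratic barrier of Portnoy (1988).

## Appendix

### Notation

Throughout, $n$ is large, and $C,c>0$ denote constants that do not depend on $n$, $\epsilon$ or $c_*$. Define $\alpha$, $M$ and $\beta$ according to the case of B.3:

- (a) $\alpha=\lceil\log n\rceil$, $M=C_0\alpha^\gamma$ and $\beta=n^{-2}$.
- (b) $\alpha=4s$, $M=C_0$ and $\beta=n^{-2}$.
- (c) $M=C_0$, and $\beta$ satisfies $n^{-2}\le\beta=o(n^{-1})$ and $\beta^{-2/\alpha}r/n\to0$.

Put
$$L=M\beta^{-1/\alpha},\qquad \delta=\{(r+\log n)/n\}^{1/2},\qquad\rho=L\delta.$$
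Then $m_\alpha\le M$, $\delta\to0$ and $\log n\le L^2=o(n/\log^2n)$. In cases (b) and (c), $\rho\to0$. In case (a), $\rho^2\le Cc_*$. We choose $\epsilon$ small first, and then $c_*$ so that $\rho/\epsilon$ is as small as the proofs require.

Let $Q_i=Q(Z_i)$ and $\kappa_i=\|Q_i\|$. Since $\kappa_i\le\operatorname{tr}Q_i$, Minkowski's inequality gives the first of the bounds
$$\|\kappa_i\|_{L^{k/2}}\le2rm_k^2\quad(k\ge2),\qquad \|v\|\le|v|_i\le\kappa_i^{1/2}\|v\|.\tag{A1}$$
For $\eta=(\theta-\theta_0,\lambda)$, define
$$\psi_i(\eta)=\frac1{1+\lambda^{\mathrm T}g_i(\theta)}\begin{pmatrix}\dot g_i(\theta)^{\mathrm T}\lambda\\ g_i(\theta)\end{pmatrix},\qquad
J_i=\begin{pmatrix}0&\dot g_i(\theta_0)^{\mathrm T}\\ \dot g_i(\theta_0)&-g_i(\theta_0)g_i(\theta_0)^{\mathrm T}\end{pmatrix}.$$
Let $R_i(\eta)=\psi_i(\eta)-\psi_i(0)-J_i\eta$ and $J=EJ_i$.

Let $\mathcal E=\{\eta\in\mathbb C^{p+r}:\theta_2=0\}$. The submatrix of $J$ for the coordinates $(\theta_1,\lambda)$ has inverse
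$$\begin{pmatrix}V_1&H\\H^{\mathrm T}&-P\end{pmatrix},\qquad P=\Sigma^{-1}-\Sigma^{-1}G_1H.$$
Pad this inverse with zeros to obtain a matrix $K$ of order $p+r$. Then $\|J\|+\|K\|\le C$, and $KJ\eta=\eta$ on $\mathcal E$. When $\hat{\mathcal A}=\mathcal A$, equations (3) say that $\eta\in\mathcal E$ and $K\sum_iw_i\psi_i(\eta)=0$.

For finite $s$, let $g^\circ$ be the Taylor polynomial of $g$ at $\theta_0$ of degree $s-1$, and build $\psi_i^\circ$ from it. This function is holomorphic, and has the same value and derivative at zero as $\psi_i$.

### Lemmas

**Lemma 1.** *There is $c_0>0$ such that, for $|\eta|_i,|\eta'|_i\le c_0$ and all complex $u,v$,*
$$|v^{\mathrm T}\psi_i(\eta)|\le C|v|_i,\qquad|v^{\mathrm T}J_iu|\le C|v|_i|u|_i,$$
$$|v^{\mathrm T}\{R_i(\eta)-R_i(\eta')\}|\le C|v|_i\max(|\eta|_i,|\eta'|_i)\,|\eta-\eta'|_i.$$
*For finite $s$, the same bounds hold for $\psi_i^\circ$, and $|v^{\mathrm T}\{\psi_i(\eta)-\psi_i^\circ(\eta)\}|\le C|v|_i|\eta|_i^s$.*

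*Proof.* A real linear change of variables reduces the claim to $Q_i=I$. By (2), or by Cauchy's estimates when $s=\infty$, the functions $g_i$, $\dot g_i$ and their first real derivatives are bounded for $\|\eta\|\le1/2$. The real derivative of $g_i$ is $\dot g_i(\theta_0)+O(\|\eta\|)$.

Choose $c_0<1/2$ so that $|\lambda^{\mathrm T}g_i|\le1/2$. In the derivative of $\psi_i$, the derivative of $\dot g_i$ appears only multiplied by $\lambda$. The product rule therefore shows that the real derivative of $\psi_i$ is $J_i+O(\|\eta\|)$. This proves the displayed bounds, and the same argument applies to $\psi_i^\circ$.

For real $x$, Taylor's theorem gives $\|D^k(g-g^\circ)(x)\|\le C\|x-\theta_0\|^{s-k}$. The extension (2) is linear and reproduces $g^\circ$ and $\dot g^\circ$. Hence $\|g-g^\circ\|\le C\|\eta\|^s$ and $\|\dot g-\dot g^\circ\|\le C\|\eta\|^{s-1}$ at complex arguments. The last claim follows, since $\dot g$ is multiplied by $\lambda$. ∎

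Call $w\in\mathbb C^n$ *regular* if $\max_i|w_i|\le2$ and
$$\Big\|\frac1n\sum_i|w_i|Q_i\Big\|\le C_1,\qquad\Big\|\frac1n\sum_iw_iJ_i-J\Big\|\le C_1\rho,\qquad\Big\|\frac1n\sum_iw_i\psi_i(0)\Big\|\le C_1\delta.$$
Regular vectors form a convex set. If $w_i=0$, regularity does not depend on $Z_i$. To *move* a coordinate means to replace it by any number of modulus at most 2.

**Lemma 2.** *For a suitable $C_1$, with probability at least $1-Cn\beta$, we have $\max_i\kappa_i\le2rL^2$, and every vector obtained from $\mathbf 1$ or $\omega$ by moving at most two coordinates is regular.*

*Proof.* We use two inequalities for independent, identically distributed, centred summands $X_i$.

- For symmetric matrices of order $k$ with $EX_i^j\preceq j!\,b^{j-2}\sigma^2I/2$ for all $j\ge2$, the largest eigenvalue of $\sum X_i$ exceeds $t$ with probability at most $k\exp\{-t^2/(2n\sigma^2+2bt)\}$ (Tropp, 2012, Theorem 6.2).
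- For vectors with $\|X_i\|\le b$ and $\|\operatorname{var}X_i\|\le\sigma^2$, we have $\|\sum X_i\|\le2E\|\sum X_i\|+C\{\sigma(nx)^{1/2}+bx\}$ with probability at least $1-e^{-x}$ (Bousquet, 2002).

By (A1), $\operatorname{pr}(\kappa_i>2rL^2)\le\beta$. Multiply each summand in the definition of regularity by $1(\kappa_i\le2rL^2)$. By the Cauchy–Schwarz inequality, this changes its mean by at most $C\beta^{1/2}\le C\delta$.

Let $W=\min\{(\kappa_i/2r)^{1/2},L\}$ and $U=(W/L)^2\log n$. Then $Ee^{cU}\le C$ for some $c>0$. In case (a), this follows from $U\le W^{1/\gamma}$ and $\|W\|_{L^k}\le C_0k^\gamma$. In the other cases, take $c=2/\alpha$ and use $e^{cU}\le1+n^c(W/L)^2$, which holds by convexity.

Let $X_i$ be the truncated and centred version of $Q_i$, $J_i$, $(\operatorname{Re}\omega_i)J_i$ or $(\operatorname{Im}\omega_i)J_i$. For a real unit vector $v$, $j\ge2$ and $c'>0$,
$$|v^{\mathrm T}X_i^jv|\le\|X_i\|^{j-2}\|X_iv\|^2\le(CrW^2)^{j-1}|v|_i^2\le j!\Big(\frac{CrL^2}{c'\log n}\Big)^{j-2}CrW^2|v|_i^2e^{c'U}.$$
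A moment of fixed order greater than four is bounded. Hölder's inequality thus gives $E(W^2|v|_i^2e^{c'U})\le C$ for small $c'$. Apply the matrix inequality to $\pm X_i$, with $\sigma^2=Cr$ and $b=CrL^2/\log n$. With probability at least $1-C/n$,
$$\Big\|n^{-1}\sum X_i\Big\|\le C(r\log n/n)^{1/2}+CrL^2/n\le C\rho.$$

For the truncated and centred real and imaginary parts of $w_i\psi_i(0)$, apply the vector inequality with $\sigma=C$, $b=CLr^{1/2}$ and $x=\log n$. Since $E\|\sum X_i\|\le C(nr)^{1/2}$, the average has norm at most $C\delta$.

Finally, moving coordinate $i$ changes the matrix averages by at most $C\kappa_i/n\le C\rho^2$, and the vector average by at most $C\kappa_i^{1/2}/n\le C\delta$. ∎

We next modify the equations so that they have a globally unique root. Take $\epsilon\le c_0/2$, and let $[\eta]_i$ be the radial projection of $\eta$ onto $\{|\eta|_i\le\epsilon\}$. This projection is 1-Lipschitz in $|\cdot|_i$. Put
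$$\tilde\psi_i(\eta)=\psi_i(0)+J_i\eta+R_i([\eta]_i),\qquad\Psi_w(\eta)=n^{-1}\sum_iw_i\tilde\psi_i(\eta).$$
Thus $\tilde\psi_i=\psi_i$ when $|\eta|_i\le\epsilon$.

Let $w$ be regular. If $|v^{\mathrm T}x_i|\le|v|_it_i$ for all $v$ and $i$, the Cauchy–Schwarz inequality gives
$$\Big\|n^{-1}\sum_iw_ix_i\Big\|\le C\Big(n^{-1}\sum_i|w_i|t_i^2\Big)^{1/2}.\tag{A2}$$
Together with Lemma 1, this implies that for all $\eta,\eta'$,
$$\|\Psi_w(\eta)-\Psi_w(\eta')-J(\eta-\eta')\|\le C\epsilon\|\eta-\eta'\|.\tag{A3}$$
So $\eta\mapsto\eta-K\Psi_w(\eta)$ is a contraction of $\mathcal E$ with constant $1/2$. Its fixed point $\eta(w)$ is the only root of $K\Psi_w$ in $\mathcal E$, and
$$\|\eta(w)-\eta\|\le2\|K\Psi_w(\eta)\|\qquad(\eta\in\mathcal E).\tag{A4}$$
Put $\eta(w)=0$ when $w$ is not regular. Then always $\|\eta(w)\|\le C\delta$. If two regular vectors $w,w'$ differ only in coordinate $i$, then (A4) gives
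$$\|\eta(w')-\eta(w)\|\le C\kappa_i^{1/2}\{1+|\eta(w)|_i\}/n.\tag{A5}$$

Write $w^i$ and $w^{ij}$ for $w$ with the indicated coordinates set to zero. The next proof uses the leave-one-out method, as in El Karoui et al. (2013) and Shen & Xu (2026).

**Lemma 3.** *There is an event $\Omega$, with $\operatorname{pr}(\Omega^c)\le Cn\beta$, on which the conclusions of Lemma 2 hold and*
$$\max_j|\eta(w)|_j\le C\rho\le\epsilon/4\tag{A6}$$
*for every $w=w(t)$ and every $w$ obtained from $\omega$ by moving one coordinate. On $\Omega$, $\eta\{w(t)\}$ is continuous in $t$. For $w\in\{\mathbf 1,\omega\}$ and fixed $k\in[2,\alpha]$,*
$$E\{1_\Omega|\eta(w)|_i^k\}\le C_k(r/n)^{k/2}.\tag{A7}$$

*Proof.* For regular $w$ and $\|\eta\|\le C\delta$, (A3) gives $\|\Psi_w(\eta)\|\le C\delta$. By (A4), the root is therefore $C\delta$-Lipschitz in $t\in[0,1]$ along any segment of regular vectors.

Condition on $\omega$ and on all observations except $Z_i$, and suppose that $\mathbf 1^i$ and $\omega^i$ are regular. The path $x(t)=\eta\{w(t)^i\}$ is then fixed, and
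$$\sup_t|x(t)|_i\le|x(0)|_i+\int_0^1|x'(t)|_i\,dt.$$
The right side has conditional $L^\alpha$ norm at most $CM\delta$. It exceeds $C\rho$ with probability at most $\beta$. Remove these $n$ exceptional events from the event of Lemma 2 to obtain $\Omega$.

On $\Omega$, (A5) and (A1) give, for $w=w(t)$,
$$|\eta(w)|_i\le|\eta(w^i)|_i+C\kappa_i/n\le C\rho.\tag{A8}$$
Moving coordinate $j$ of $\omega$ changes $|\eta(\omega)|_i$ by at most $C(\kappa_i\kappa_j)^{1/2}/n\le C\rho^2$. This proves (A6).

By independence and (A4),
$$E|\eta(w^i)|_i^k\le C_kE\Big\|n^{-1}\sum_{j\ne i}w_j\psi_j(0)\Big\|^k\le C_k(r/n)^{k/2}.$$
The last step applies the Marcinkiewicz–Zygmund inequality to each coordinate, followed by Minkowski's inequality. On $\Omega$ we have $\kappa_i/n\le(\kappa_i/n)^{1/2}$, so (A8) and (A1) give (A7). ∎

Let $\mathcal B$ be an open ball about zero in $\mathcal E$, of radius $C\delta$, that contains all the roots $\eta(w)$. The next lemma linearizes the population equation by a holomorphic matrix factor.

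**Lemma 4.** *Assume case (a), or case (b) with $\psi_i^\circ$ in place of $\psi_i$. There is a nonrandom holomorphic matrix function $\Phi$ on $\mathcal B$, with $\Phi(0)=I$, $\|\Phi\|\le2$ and Lipschitz constant at most $C$, such that*
$$\sup_{\eta\in\mathcal B}\|\Phi(\eta)KE\tilde\psi_i(\eta)-\eta\|=o(n^{-1/2}).$$

*Proof.* Expand $R_i=\sum_{k\ge2}R_{ik}$ in homogeneous polynomials. Cauchy's estimate gives $|v^{\mathrm T}R_{ik}(\eta)|\le C|v|_i(|\eta|_i/c_0)^k$. For every $\eta$,
$$\Big|v^{\mathrm T}\Big\{R_i([\eta]_i)-\sum_{k=2}^{\alpha-2}R_{ik}(\eta)\Big\}\Big|\le C|v|_i(|\eta|_i/\epsilon)^{\alpha-1}.$$
Indeed, if $|\eta|_i\le\epsilon$, sum the geometric tail. Otherwise bound the terms separately, using $(|\eta|_i/c_0)^k\le2^{-k}(|\eta|_i/\epsilon)^{\alpha-1}$.

Let $\mu_k=ER_{ik}$. By Hölder's inequality, uniformly on $\mathcal B$,
$$\Big\|KE\tilde\psi_i(\eta)-\eta-\sum_{k=2}^{\alpha-2}K\mu_k(\eta)\Big\|\le CM(CM\delta/\epsilon)^{\alpha-1}=o(n^{-1/2}).\tag{A9}$$
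In case (a), the last step holds because $CM\delta/\epsilon\le e^{-1}$ and $\alpha\ge\log n$. In case (b), it holds because $\delta=o\{n^{-1/(2s)}\}$ and $\alpha-1>s$.

Put $A(\eta)=I+\sum_{k=2}^{\alpha-2}k^{-1}KD\mu_k(\eta)$. Euler's identity gives $A(\eta)\eta=\eta+\sum_kK\mu_k(\eta)$. Since $\|\mu_k(\eta)\|\le Cm_{k+1}^{k+1}(\|\eta\|/c_0)^k$, Cauchy's estimate yields
$$\|D^2\mu_k(\eta)\|\le Cm_{k+1}^3(C\rho)^{k-2}\qquad(\eta\in\mathcal B).$$
The sum over $k\le\alpha-2$ is bounded. Hence $A$ is $C$-Lipschitz and $\|A-I\|\le C\delta$. Take $\Phi=A^{-1}$ and apply (A9). ∎

Write $\Psi=\Psi_{\mathbf 1}$, with blocks $\Psi^\theta$ and $\Psi^\lambda$. For $\theta\in\mathcal N$, let $S(\theta)=\Psi^\theta(\theta-\theta_0,\lambda)$, where $\lambda$ is the multiplier in the definition of $\mathcal N$.

**Lemma 5.** *Suppose that $\mathbf 1$ is regular.*

*(i) For each real $\eta=(\theta-\theta_0,\lambda)$, there is a unique real $\lambda'$ with $\Psi^\lambda(\theta-\theta_0,\lambda')=0$, and $\|\lambda'-\lambda\|\le C\|\Psi^\lambda(\eta)\|$. If $\max_i|(\theta-\theta_0,\lambda')|_i\le\epsilon$, then $\theta\in\mathcal N$.*

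*(ii) For $\theta,\theta'\in\mathcal N$,*
$$\ell(\theta)-\ell(\theta')\ge nS(\theta')^{\mathrm T}(\theta-\theta')+cn\|\theta-\theta'\|^2.$$

*Proof.* By (A3), $\lambda\mapsto\lambda+\Sigma^{-1}\Psi^\lambda(\theta-\theta_0,\lambda)$ is a contraction with constant $1/2$. This gives (i).

For (ii), let $(\Delta,\nu)$ be the difference between the two corresponding values of $\eta$. Both have $\Psi^\lambda=0$, so (A3) gives $\|\nu-\Sigma^{-1}G\Delta\|\le C\epsilon\|\Delta\|$. On the real convex set $\{\max_i|\eta|_i\le\epsilon\}$, $\Psi$ is the gradient of $n^{-1}\sum_i\log\{1+\lambda^{\mathrm T}g_i(\theta)\}$. Integrating (A3) along the segment,
$$\frac{\ell(\theta)-\ell(\theta')}n-S(\theta')^{\mathrm T}\Delta\ge\nu^{\mathrm T}G\Delta-\tfrac12\nu^{\mathrm T}\Sigma\nu-C\epsilon\|\Delta\|^2\ge\tfrac12\Delta^{\mathrm T}V^{-1}\Delta-C\epsilon\|\Delta\|^2.$$
For small $\epsilon$, this proves (ii). ∎

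### Proof of Theorem 1

*Expansion.* Work on $\Omega$. The root $\hat\eta=\eta(\mathbf 1)$ is real, because the contraction preserves real vectors. Write it as $(\hat\theta-\theta_0,\hat\lambda)$; we shall show that this $\hat\theta$ is the minimizer. By (A6), $\hat\theta\in\mathcal N$.

Let $\Xi_i=J_i-J$ and $u_i=K\psi_i(0)$, with sample means $\bar\Xi$ and $\bar u$. Then $\Psi(\hat\eta)=\Psi(0)+J\hat\eta+e$, where
$$e=-\bar\Xi\bar u+\bar\Xi(\hat\eta+\bar u)+n^{-1}\sum_iR_i(\hat\eta).$$
Since $K\Psi(\hat\eta)=0$, we have $\hat\eta+\bar u=-Ke$. The middle term of $e$ therefore has norm at most $C\rho\|e\|$. The last term is $O_p(r/n)$, by Lemma 1, (A2) and (A7) with $k=4$.

For the first term, note that for fixed $v$,
$$E\|\Xi_iv\|^2\le CE(\kappa_i|v|_i^2)\le Cr\|v\|^2.\tag{A10}$$
As $\Xi_i$ and $u_i$ are centred,
$$E\Big\|\sum_{i\ne j}\Xi_iu_j\Big\|^2\le2n^2E\|\Xi_1u_2\|^2\le Cn^2r^2.$$
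Also $|v^{\mathrm T}\Xi_iu_i|\le C|v|_i\kappa_i$, so (A2) and (A1) give $\|\sum_i\Xi_iu_i\|=O_p(nr)$. It follows that $\|e\|=O_p(r/n)$.

Write $S=S(\hat\theta)$. We have shown, with remainders measured in Euclidean norm, that
$$\hat\theta_1-\theta_{10}=-H\bar g+O_p(r/n),\qquad S=G^{\mathrm T}P\bar g+O_p(r/n).$$
Since $H\Sigma H^{\mathrm T}=V_1$ and $m_4\le C$, Lyapunov's theorem gives
$$n^{1/2}B_nV_1^{-1/2}H\bar g\to N(0,\Gamma).\tag{A11}$$
This proves part 2.

*Support.* Each coordinate of $Hg_i(\theta_0)$ and $G^{\mathrm T}Pg_i(\theta_0)$ is centred and has a bounded moment of some fixed order $\alpha'>4$. Truncate these variables at $n^b$, where $2/\alpha'<b<1/2$. With probability tending to one none is changed, and their means change by $O(n^{-3/2})$. Bernstein's inequality bounds all coordinates of the two averages by $O_p[\{\log(2p)/n\}^{1/2}]$. By B.5,
$$\|\hat\theta-\theta_0\|_\infty+\|S\|_\infty=o_p(\tau).\tag{A12}$$
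So $\hat\theta$ has support $\mathcal A$ with probability tending to one. Moreover $S_j=0$ for $j\in\mathcal A$.

*Minimality.* For $\theta\in\mathcal N$, put $\Delta=\theta-\hat\theta$ and
$$t_j=S_j\Delta_j+p_\tau(|\theta_j|)-p_\tau(|\hat\theta_j|).$$
The following bounds hold uniformly in $j$ and $\theta$, with probability tending to one.

- If $j\notin\mathcal A$ and $|\Delta_j|\le\tau$, then $t_j\ge0$, by B.4 and (A12).
- If $j\notin\mathcal A$ and $|\Delta_j|>\tau$, then $t_j\ge-(\|S\|_\infty/\tau)\Delta_j^2$.
- If $j\in\mathcal A$, then $t_j=0$ unless $|\theta_j|<a_0\tau$. In that event, B.5 and (A12) give $t_j\ge-C\tau^2\ge-o_p(1)\Delta_j^2$.

Lemma 5(ii) now yields, with probability tending to one,
$$\ell_p(\theta)-\ell_p(\hat\theta)\ge cn\|\theta-\hat\theta\|^2\qquad(\theta\in\mathcal N).\tag{A13}$$

Finally, apply Lemma 5(i) at $(\theta-\theta_0,\hat\lambda)$. With (A3) and (A6), it shows that $\mathcal N$ contains the ball about $\hat\theta$ of radius $c\epsilon/\max_i\kappa_i^{1/2}$. This proves part 1. Part 3 follows because $\max_i\kappa_i=o_p(rn^{1/2})$ by (A1), and $\|\hat\theta-\theta_0\|=O_p\{(r/n)^{1/2}\}$. ∎

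### Proof of Theorem 2

Part 1 follows from Theorem 1 and the construction. For part 2, note that now $\operatorname{pr}(\Omega^c)\le C/n$. Let $E_\omega$ denote expectation given the data, and pad $a_n$ with zeros to obtain $a\in\mathcal E$. We first prove
$$E\big|E_\omega\{1_\Omega a^{\mathrm T}\eta(\omega)\}+a^{\mathrm T}K\Psi(0)\big|=o(n^{-1/2}).\tag{A14}$$
In case (b), let $\Omega$ be the intersection of the events of Lemma 3 for $\psi_i$ and $\psi_i^\circ$, and carry out Steps 1–3 for $\psi_i^\circ$.

*Step 1: representation.* For $\eta\in\mathcal B$, let
$$\zeta_i(\eta)=a^{\mathrm T}\{\Phi(\eta)K\tilde\psi_i(\eta)-\eta-K\psi_i(0)\}.$$
Then $\zeta_i(0)=0$. By Lemma 4, $b(\eta)=E\zeta_i(\eta)$ is $o(n^{-1/2})$ uniformly on $\mathcal B$. On $\Omega$, the equation $K\Psi_\omega\{\eta(\omega)\}=0$ gives
$$n^{-1}\sum_i\omega_i\zeta_i\{\eta(\omega)\}=-\Big(n^{-1}\sum_i\omega_i\Big)a^{\mathrm T}\eta(\omega)-a^{\mathrm T}K\Psi_\omega(0).\tag{A15}$$

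The function $v(\eta)=K^{\mathrm T}\Phi(\eta)^{\mathrm T}a$ is bounded and Lipschitz. Lemma 1 gives
$$|\zeta_i(\eta')-\zeta_i(\eta)|\le C|v(\eta)|_i|\eta'-\eta|_i+C|v(\eta')-v(\eta)|_i(1+|\eta'|_i)+\|\eta'-\eta\|.\tag{A16}$$
For nonrandom $\eta,\eta'\in\mathcal B$, therefore,
$$E|\zeta_i(\eta')-\zeta_i(\eta)|^2\le C\|\eta'-\eta\|^2.\tag{A17}$$
As $\eta(\omega^i)$ is independent of $Z_i$, it follows that $\|\zeta_i\{\eta(\omega^i)\}\|_{L^2}\le C\delta$.

*Step 2: deleting an observation.* Let $\Omega_i$ be the event that every vector obtained from $\omega$ by moving coordinate $i$ is regular and satisfies (A6). It contains $\Omega$ and does not depend on $\omega_i$.

On $\Omega_i$, the root is continuous in the $i$th weight on the closed disc, by (A5). It is holomorphic inside the disc by the implicit function theorem. Indeed, all radial projections are inactive near the root, and the derivative of $K\Psi_w$ on $\mathcal E$ is invertible by (A3). Identity (1) thus gives
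$$E_\omega[1_{\Omega_i}\omega_i\zeta_i\{\eta(\omega)\}]=E_\omega[1_{\Omega_i}\zeta_i\{\eta(\omega^i)\}].\tag{A18}$$

On $\Omega_i$, (A5) and (A16) also give
$$|\zeta_i\{\eta(\omega)\}-\zeta_i\{\eta(\omega^i)\}|\le C[1+|v\{\eta(\omega^i)\}|_i]\,\kappa_i/n.$$
The right side has $L^2$ norm at most $Cr/n$, since $m_8\le C$. Both integrands in (A18) thus have $L^2$ norm at most $C\delta$.

By the Cauchy–Schwarz inequality, we may replace the indicator in (A18) by $1_\Omega$ on the left and by one on the right, at an $L^1$ cost of $C\delta n^{-1/2}$. Replacing $n^{-1}\sum\omega_i$ by one in (A15) has the same cost. Also $E|1_{\Omega^c}a^{\mathrm T}K\Psi_\omega(0)|\le C/n$, and $E_\omega\Psi_\omega(0)=\Psi(0)$. Hence the left side of (A14) is at most
$$E\Big|n^{-1}\sum_i\zeta_i\{\eta(\omega^i)\}\Big|+C\delta n^{-1/2}.\tag{A19}$$

*Step 3: the cross-fitted sum.* We use a stability argument familiar from cross-validation; see Bayle et al. (2020). Put $X_i=(\zeta_i-b)\{\eta(\omega^i)\}$ and $X_{ij}=(\zeta_i-b)\{\eta(\omega^{ij})\}$. Both have conditional mean zero given everything except $Z_i$, and $X_{ij}$ does not depend on $Z_j$. So for $i\ne j$,
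$$E(X_i\overline{X_j})=E\{(X_i-X_{ij})\overline{(X_j-X_{ji})}\}.$$
By (A17), and by (A5) and (A6) on $\Omega$,
$$E|X_i-X_{ij}|^2\le CE\|\eta(\omega^i)-\eta(\omega^{ij})\|^2\le CE\kappa_j/n^2+C\delta^2\operatorname{pr}(\Omega^c)\le C\delta^2/n.$$
Since $E|X_i|^2\le C\delta^2$, we obtain $E|n^{-1}\sum X_i|^2\le C\delta^2/n$. Thus (A19) is $o(n^{-1/2})$. This proves (A14) for the holomorphic system.

*Step 4: finite smoothness.* In case (b), let $\eta^\circ$ denote the root for $\psi_i^\circ$. On $\Omega$, (A4), (A2) and Lemma 1 give
$$\|\eta(\omega)-\eta^\circ(\omega)\|\le C\Big\{n^{-1}\sum_i|\eta^\circ(\omega)|_i^{2s}\Big\}^{1/2}.$$
By (A7), the expectation of this bound over $\Omega$ is at most $C(r/n)^{s/2}=o(n^{-1/2})$. So (A14) holds for the actual system.

*Step 5: the estimator.* Restrict to the data event on which the minimizer is given by $\eta(\mathbf 1)$ and has support $\mathcal A$. Its probability tends to one.

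On $\Omega$, $\eta\{w(t)\}$ is a continuous path of solutions of (3). It stays in the open set $\{\max_i|\eta|_i<\epsilon\}$, where solutions are unique. Any other continuous path with the same starting point agrees with it on an open and closed subset of $[0,1]$, and hence everywhere. Since $\delta\to0$, the distance restriction is met, and $\hat\theta(\omega)-\theta_0$ is the first block of $\eta(\omega)$.

Off $\Omega$, $\|\hat\theta(\omega)-\theta_0\|\le2$ by construction. As $E_\omega1_{\Omega^c}=O_p(n^{-1})$, (A14) gives
$$a_n^{\mathrm T}\{E_\omega\operatorname{Re}\hat\theta_1(\omega)-\theta_{10}+H\bar g\}=o_p(n^{-1/2}).$$
The conditional variance of $a_n^{\mathrm T}\check\theta_1$ is at most $(C\delta^2+4E_\omega1_{\Omega^c})/N=o_p(n^{-1})$. This proves the expansion, and (A11) gives the normal limit. ∎

### Proof of Theorem 3

Write $B=B_n$. The constraint is $B(\theta_1-\hat\theta_1)=u$, where $u=B(\theta_{10}-\check\theta_1)$, or $u=B(\theta_{10}-\hat\theta_1)$ when the shift is omitted. By Theorem 2 or Theorem 1, $n^{1/2}(BV_1B^{\mathrm T})^{-1/2}u\to N(0,I_q)$. It suffices to show that the statistic equals $nu^{\mathrm T}(BV_1B^{\mathrm T})^{-1}u+o_p(1)$.

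*Upper bound.* Put
$$\Delta^\dagger=\big(V_1B^{\mathrm T}(BV_1B^{\mathrm T})^{-1}u,\ 0\big),\qquad\theta^\dagger=\hat\theta+\Delta^\dagger,\qquad h=(\Delta^\dagger,\Sigma^{-1}G\Delta^\dagger).$$
Then $\theta^\dagger$ satisfies the constraint, and $Jh=(V^{-1}\Delta^\dagger,0)$.

The vector $h$ has norm $O_p(n^{-1/2})$ and lies in a nonrandom subspace of dimension $q$. Expanding it in an orthonormal basis of that subspace gives $n^{-1}\sum_i|h|_i^4=O_p(n^{-2})$, so $\max_i|h|_i=o_p(1)$. Likewise (A10) gives $\|\bar\Xi h\|=o_p(n^{-1/2})$. By Lemma 1, (A2) and (A7), uniformly for $0\le t\le1$,
$$\Psi(\hat\eta+th)=(S+tV^{-1}\Delta^\dagger,\ 0)+o_p(n^{-1/2}).\tag{A20}$$

By Lemma 5(i), a change of size $o_p(n^{-1/2})$ in the second block of $\hat\eta+h$ makes $\Psi^\lambda$ vanish. Since $\max_i\kappa_i\le n$ on $\Omega$, this change is $o_p(1)$ uniformly in the norms $|\cdot|_i$. So $\theta^\dagger\in\mathcal N$ with probability tending to one, and
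$$S(\theta^\dagger)=S+V^{-1}\Delta^\dagger+o_p(n^{-1/2}).$$
The change of multiplier alters the criterion by $o_p(1)$. The penalties at $\theta^\dagger$ and $\hat\theta$ agree, and $S^{\mathrm T}\Delta^\dagger=0$. Integrating (A20) therefore gives
$$2\{\ell_p(\theta^\dagger)-\ell_p(\hat\theta)\}=n\Delta^{\dagger\mathrm T}V^{-1}\Delta^\dagger+o_p(1)=nu^{\mathrm T}(BV_1B^{\mathrm T})^{-1}u+o_p(1).$$

*Lower bound.* Let $\theta\in\mathcal N$ satisfy the constraint and $\ell_p(\theta)\le\ell_p(\theta^\dagger)$, and put $\Delta=\theta-\hat\theta$. By (A13), $\|\Delta\|=O_p(n^{-1/2})=o_p(\tau)$, uniformly over such points. Lemma 5(ii) at $\theta^\dagger$ and B.4 give
$$\frac{\ell_p(\theta)-\ell_p(\theta^\dagger)}n\ge(S+V^{-1}\Delta^\dagger)^{\mathrm T}(\Delta-\Delta^\dagger)+c\tau\|\Delta_2\|_1-o_p(n^{-1}).$$
The first $d$ coordinates of $S+V^{-1}\Delta^\dagger$ form the vector $B^{\mathrm T}(BV_1B^{\mathrm T})^{-1}u$, which is orthogonal to $\Delta_1-\Delta_1^\dagger$. The remaining coordinates are uniformly $o_p(\tau)$, by (A12), so the penalty term dominates their contribution. The right side is thus at least $-o_p(n^{-1})$. ∎

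### Proof of Theorem 4

We adapt the construction with signed bumps of Nemirovski (2000) and Koltchinskii & Zhilova (2021). In case (a), the bumps are switched on only by a rare event.

*Construction.* Let $m=r-1$, $t=\{m/(2n)\}^{1/2}$ and $\mu_*=(3,\ldots,3)\in\mathbb R^m$. Let $\mathcal M$ be a maximal $t/2$-separated subset of the ball of radius $t$ about $\mu_*$. Comparing volumes gives $|\mathcal M|\ge2^m$.

Fix a smooth function $\chi$ that equals one on $[0,1/64]$ and zero on $[1/16,\infty)$. For signs $\sigma_\mu$ chosen below, define
$$h(x)=b\sum_{\mu\in\mathcal M}\sigma_\mu\,\chi(\|x-\mu\|^2/t^2).$$
The bumps have disjoint interiors, and $h=b\sigma_\mu$ within distance $t/8$ of $\mu$. In case (a), take $b=1$ and $\varpi=\exp(-t^{-1/\gamma})$. In case (b), take $b=t^s$ and $\varpi=1$. In both cases the assumption on $r$ gives $n^{1/2}\varpi b\ge c$.

For $\mu\in\mathcal M$, let $P_\mu$ be the law of independent variables $X\sim N(\mu,I_m)$, $Y\sim N(3,1)$ and $\xi\sim\operatorname{Bernoulli}(\varpi)$. These laws form $\mathcal P_n$. With $\theta=(x,\vartheta)$, put
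$$g(Z;\theta)=\big(X-x,\ Y+\xi h(x)-\vartheta\big).$$
Under $P_\mu$, we have $\theta_0=(\mu,\ 3+\varpi b\sigma_\mu)$, $G=-I$ and $V=\Sigma=\operatorname{diag}\{I_m,\ 1+\varpi(1-\varpi)b^2\}$. So B.1 holds, and every coordinate of $\theta_0$ is at least one.

*Smoothness and moments.* Take $Q_2=C\{I+g(Z;\theta_0)g(Z;\theta_0)^{\mathrm T}\}$, which gives sub-Gaussian directional norms. In case (b), the derivatives of $h$ up to order $s$ have bounded operator norms, so $Q_1=I$ suffices.

In case (a), take $Q_1=(1+8\xi/t)^2I$. For either value of $\xi$, the function $g$ is affine on $\{|\theta-\theta_0|_Z<1\}$, so B.2($\infty$) holds. The moment bound follows from
$$\|\xi/t\|_{L^k}=t^{-1}\exp(-t^{-1/\gamma}/k)\le(\gamma k)^\gamma.$$

*Impossibility.* Let $f_\mu$ be the density of the sample under $P_\mu$, relative to the law with mean $\mu_*$. Let $E_*$ denote expectation under the latter law. These densities do not depend on the signs, and $E_*f_\mu^2=\exp(n\|\mu-\mu_*\|^2)\le e^{m/2}$. Averaging over independent random signs shows that some choice of signs satisfies
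$$E_*\Big(|\mathcal M|^{-1}\sum_\mu\sigma_\mu f_\mu\Big)^2\le2^{-m}e^{m/2}\to0.$$
For this choice, every estimator satisfies
$$|\mathcal M|^{-1}\sum_\mu\sigma_\mu\{\operatorname{pr}_\mu(\tilde\vartheta>3)-\tfrac12\}\to0.\tag{A21}$$
If the normal limit held along every sequence, the convergence of distribution functions would be uniform over $\mathcal M$. Each summand in (A21) would then equal
$$\operatorname{pr}\{0<N(0,1)<(n/V_{pp})^{1/2}\varpi b\}+o(1),$$
uniformly in $\mu$. This is bounded away from zero, contradicting (A21). ∎

## References

Ando, T. & Sueishi, N. (2019). On the convergence rate of the SCAD-penalized empirical likelihood estimator. *Econometrics* **7**, 15.

Bayle, P., Bayle, A., Janson, L. & Mackey, L. (2020). Cross-validation confidence intervals for test error. *Adv. Neural Info. Proces. Syst.* **33**.

Bousquet, O. (2002). A Bennett concentration inequality and its application to suprema of empirical processes. *C. R. Math. Acad. Sci. Paris* **334**, 495–500.

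Chang, J., Chen, S. X. & Chen, X. (2015). High dimensional generalized empirical likelihood for moment restrictions with dependent data. *J. Economet.* **185**, 283–304.

Chang, J., Chen, S. X., Tang, C. Y. & Wu, T. T. (2021). High-dimensional empirical likelihood inference. *Biometrika* **108**, 127–147.

Chang, J., Tang, C. Y. & Wu, T. T. (2018). A new scope of penalized empirical likelihood with high-dimensional estimating equations. *Ann. Statist.* **46**, 3185–3216.

Chang, W. & Kuchibhotla, A. K. (2026). Sharp debiasing for smooth functional estimation in Banach spaces. arXiv:2604.01470.

El Karoui, N., Bean, D., Bickel, P. J., Lim, C. & Yu, B. (2013). On robust regression with high-dimensional predictors. *Proc. Nat. Acad. Sci.* **110**, 14557–14562.

Fan, J. & Li, R. (2001). Variable selection via nonconcave penalized likelihood and its oracle properties. *J. Am. Statist. Assoc.* **96**, 1348–1360.

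Fan, J. & Peng, H. (2004). Nonconcave penalized likelihood with a diverging number of parameters. *Ann. Statist.* **32**, 928–961.

Koltchinskii, V. & Li, M. (2023). Functional estimation in high-dimensional and infinite-dimensional models. arXiv:2310.16129.

Koltchinskii, V. & Zhilova, M. (2021). Efficient estimation of smooth functionals in Gaussian shift models. *Ann. Inst. H. Poincaré Prob. Statist.* **57**, 351–386.

Leng, C. & Tang, C. Y. (2012). Penalized empirical likelihood and growing dimensional general estimating equations. *Biometrika* **99**, 703–716.

Lin, L., Su, F., Mou, W., Ding, P. & Wainwright, M. J. (2024). When is it worthwhile to jackknife? Breaking the quadratic barrier for Z-estimators. arXiv:2411.02909.

Nemirovski, A. (2000). Topics in non-parametric statistics. In *Lectures on Probability Theory and Statistics*, Lecture Notes in Mathematics 1738. Berlin: Springer.

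Ortega-Cerdà, J., Ounaïes, M. & Seip, K. (2009). The Sidon constant for homogeneous polynomials. arXiv:0903.1455.

Owen, A. B. (2001). *Empirical Likelihood*. New York: Chapman and Hall/CRC.

Portnoy, S. (1988). Asymptotic behavior of likelihood methods for exponential families when the number of parameters tends to infinity. *Ann. Statist.* **16**, 356–366.

Qin, J. & Lawless, J. (1994). Empirical likelihood and general estimating equations. *Ann. Statist.* **22**, 300–325.

Shen, X. & Xu, L. (2026). An improved dimensional growth rate for empirical likelihood. arXiv:2612.22418.

Stefanski, L. A. (1989). Unbiased estimation of a nonlinear function of a normal mean with application to measurement error models. *Commun. Statist. Theory Meth.* **18**, 4335–4358.

Tropp, J. A. (2012). User-friendly tail bounds for sums of random matrices. *Found. Comp. Math.* **12**, 389–434.

Zhang, C.-H. (2010). Nearly unbiased variable selection under minimax concave penalty. *Ann. Statist.* **38**, 894–942.
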